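# THE EFFICIENCY OF DOMINANCE TESTS OF BOUNDED LENGTH: A PROBABILISTIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a knapsack problem with $n$ independent, uniformly distributed weights and profits. For $2\le k\le\ln n$, the number of vectors that pass all dominance tests involving at most $k$ items is shown to be $\exp\Theta(kn^{1/k})$ with probability tending to one. If $k\to\infty$ and $k=o(\ln n)$, the constant in the exponent is $0.205\ldots$. For $3\le k=o(\ln n)$, the largest error of $k$-exchange local search, over capacities in a middle range, is shown to be of order $k^2n^{2/k-1}$.

*Key words and phrases.* Knapsack problem, dominance, local search, probabilistic analysis.

An enumerative algorithm may discard a vector if changing some of its components makes it no heavier and no less profitable. The longer the changes that are tried, the fewer vectors remain. For the random knapsack problem the two extreme cases are understood. Lifschitz [9] showed that tests involving two items leave about $e^{2\sqrt n}$ vectors on the average. Lifschitz and Pittel [10] proved that the typical number is $e^{(\gamma+o(1))\sqrt n}$, for a constant $\gamma$ between $2\ln2$ and $2$. Tests of unlimited length leave the Pareto optimal vectors, which are listed by the algorithm of Nemhauser and Ullmann [13]. Their expected number is polynomial, by a theorem of Beier and Vöcking [4], and is in fact $O(n^2)$ [3].

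Tests of intermediate length are used in practice. Fischetti and Salvagnin [5] search for them during branch-and-bound, and Lee and Zhong [8] generate them in advance, up to a chosen length. The vectors that pass them are also known as Pareto local optima. Local optima of this and related kinds have been counted experimentally [2], [14], but we know of no theorem giving their number in the knapsack problem, even for tests of three items. In this paper we determine the order of its logarithm for all lengths up to $\ln n$. In particular, logarithmic length is necessary and sufficient to leave polynomially many vectors.

The main step is to show that a vector passing the tests of length $k\ge3$ is close to a greedy vector. For *optimal* vectors this is the basis of the work of Lueker [11] and of Goldberg and Marchetti-Spaccamela [6]. Here it has to be deduced from local information, for all surviving vectors at once. We borrow several devices. The growth of a set under random translations was used for subset sums by Lueker [12]. Union bounds over small certificates go back to Kleitman and Winston [7]. The iteration in §3 imitates "improvement of flatness" in regularity theory, and the repair argument in §7 is of the kind used by Alon and Kahale [1].

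**1.** The problem is to maximize $c\cdot x$ subject to $a\cdot x\le w$, $x\in\{0,1\}^n$. All $a_i,c_i$ are independent and uniform on $[0,1]$. Item $i$ is *selected* if $x_i=1$. Given $x$, put
$$\sigma_i=1-2x_i,\qquad y_i=\sigma_ia_i,\qquad y(T)=\sum_{i\in T}y_i .$$
A nonempty set $T$ of items is *improving* for $x$ if $y(T)\le0\le\sum_T\sigma_ic_i$. Let $B^k$ be the set of vectors that have no improving set of size at most $k$. Almost surely, $B^2$ is the set examined in [9], $B^n$ is the Pareto set, and each $B^k$ contains an optimal solution for every $w\ge0$.

We write
$$b=n^{1/k},\qquad N=kb,$$
where $k$ may depend on $n$. Note that $N/\ln n=b/\ln b\ge e$. "Whp" means with probability tending to one as $n\to\infty$.

THEOREM 1. *There is an absolute constant $C$ such that, for $2\le k\le\ln n$, whp*
$$C^{-1}kn^{1/k}\le\ln|B^k|\le Ckn^{1/k}.$$

COROLLARY. *For $k\ge2$, $|B^k|$ is whp bounded by a polynomial in $n$ if and only if $k=\Omega(\ln n)$.*

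THEOREM 2. *Let $\beta=0.557\ldots$ be the positive root of $\beta=\int_0^\infty\ln(1+e^{-2\beta\sinh r})\,dr$. If $k\to\infty$ and $k=o(\ln n)$, then*
$$\frac{\ln|B^k|}{kn^{1/k}}\to\frac\beta e\quad\text{in probability.}$$

A feasible vector is *$k$-optimal* if no feasible vector within Hamming distance $k$ has greater profit. These are the possible outcomes of $k$-exchange local search. Fix $0<\alpha\le1/7$. Let $G_k$ be the largest difference between the optimum and the profit of a $k$-optimal vector, over all capacities $\alpha n\le w\le(\frac12-\alpha)n$.

THEOREM 3. *For $3\le k\le\ln n$, whp $G_k\le C_\alpha k^2n^{2/k-1}$. If also $k=o(\ln n)$, then whp $G_k\ge C^{-1}k^2n^{2/k-1}$.*

These are statements about typical instances; we do not bound $E|B^k|$ from above. As in [9], we count vectors and do not discuss how to generate them. The case $k=2$ of Theorem 1 follows from [10], so from now on $k\ge3$. The Corollary follows from Theorem 1, since $B^k$ decreases with $k$.

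**2.** Multiplying all profits by a constant does not change $B^k$. We therefore consider a *scaled problem*: $Hn$ independent uniform points $(a_i,c_i)$ in $[0,1]\times[0,H]$, where $H\ge1$ and $n$ is large but need not be an integer. We assume $3\le k\le\ln n$. All estimates are uniform in $H$ and $k$. An event is *very likely* if it fails with probability $O(1/n)$. The letter $C$ denotes constants that may change from line to line, and $K$ denotes a sufficiently large constant.

For a slope $\lambda>0$ put
$$r_i=n(c_i-\lambda a_i),\qquad d_i=|r_i|,\qquad g_i=\sigma_ir_i,\qquad g(T)=\sum_{i\in T}g_i.$$
We call $d_i$ the *depth* and $g_i$ the *gain* of item $i$. The item is *misplaced* if $g_i>0$, and *well placed* otherwise. Let $\Phi_\lambda(x)$ be the total depth of the misplaced items. Since $\sum_T\sigma_ic_i=\lambda y(T)+g(T)/n$, for $\lambda\le2$
$$T\text{ is improving whenever }-g(T)/2n\le y(T)\le0.\tag{1}$$

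The number of sets of items with total depth at most $D^2$ is at most $e^D\prod_i(1+e^{-d_i/D})$. The expected number of $r_i$ in an interval is at most its length. Hence
$$E\,\#\{\text{sets of total depth}\le D^2\}\le e^{3D}.\tag{2}$$
For a given $\lambda$, a vector is determined by its set of misplaced items.

Let $\delta\le10^{-3}$ be a constant, to be fixed in §3, and let $\Lambda=\{1+i/n: i\in\mathbb Z,\ |i|\le\delta n\}$. Fix $\lambda\in\Lambda$ and condition on all $r_i$. The weights $a_i$ are then independent. If $d_i\le\delta n$, then $a_i$ is uniform on an interval between $[2\delta,1-2\delta]$ and $[0,1]$, so its density is at most 2.

By Chernoff's inequality, the following is very likely for all $\lambda\in\Lambda$ and $K\ln n\le L\le\delta n/2$, and we assume it below.

- At most $3L$ items have depth at most $L$.
- On each side of the line $c=\lambda a$, at least $L/2$ items have depth in $(L,2L]$, and at least $L/20$ have depth in $(L,1.1L]$.
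- On each side, at least $L/200$ items have depth in $(L,1.1L]$ and weight at least $0.9$.

The scales $L,R$ used below are integers. For a single slope and scale, our estimates fail with probability $O(n^{-10})$. So it is very likely that they hold for all slopes and scales together.

We use the following procedure, called a *stage*. It has parameters $m,\rho$, and starts from a finite union of intervals $A'$ and a pool of items with prescribed signs. Put $A''=\emptyset$. Reveal the weights of the unused items of the pool one at a time, in order of index. *Accept* an item if at most half of $A'+y_i$, by measure, lies in $A''$; in that case add $A'+y_i$ to $A''$. Stop when $m$ items have been accepted or $|A''|\ge\rho$. Then
$$|A''|\ge\min(\rho,\,m|A'|/2).$$
The expected overlap at each step is at most $2|A'||A''|$. So each item is rejected with conditional probability at most $4\rho$.

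Let $KN\le L\le\delta n/2$. The items with depth in $(L,2L]$ are called the *$L$-helpers*.

LEMMA 1. *There are absolute constants $\varepsilon_0>0$ and $C_1$ with the following property. Let $2\le h\le k$. Let $\mathcal A$ be a family of at most $e^{\varepsilon_0L}$ finite unions of intervals, determined by the $r_i$ and by the weights of the items that are not $L$-helpers. Except with probability $e^{-\varepsilon_0L}$, the following holds. If $x$ misplaces at most $\varepsilon_0L$ helpers, and $A\in\mathcal A$ satisfies*
$$A\subset[-\tfrac{h+1}2,\tfrac{h+1}2],\qquad|A|\ge(C_1h/L)^{h-1},$$
*then $-y(T)\in A$ for some set $T$ of $h$ well-placed helpers.*

PROOF. Fix $A$ and the set of misplaced helpers. The other helpers form two pools with known opposite signs, each of size at least $L/3$. Put $A_0=A$, $m=\lfloor L/1000h\rfloor$ and $\rho=1/32$.

To obtain $A_l$, take the larger of the positive and negative parts of $A_{l-1}$, and run a stage with the pool of the opposite sign. In this stage also reject the items with $a_i<1/2$. An item is accepted with probability at least $1/4$, and $|A_l|\ge\min(\rho,m|A_{l-1}|/4)$. If $A_{l-1}\subset[-M,M]$, then $A_l\subset[-M',M']$ with $M'=\max(1,M-\frac12)$. With $C_1=8000$ we get $A_{h-1}\subset[-1,1]$ and $|A_{h-1}|\ge1/32$.

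Finally, take the larger part of $A_{h-1}$, and reveal items of the opposite sign until $-y_i$ lies in it. Each succeeds with probability at least $1/64-4\delta>1/100$. The successful item, together with one accepted item from each stage, forms $T$.

At most $L/1000$ acceptances and successes are needed in all. By Chernoff's inequality, a pool is exhausted with probability at most $e^{-L/C}$. There are at most $6L$ helpers, so for small $\varepsilon_0$ we can sum this over all $A$ and all sets of at most $\varepsilon_0L$ helpers. ∎

The next lemma applies to pools chosen after the weights are known. Let $W$ be a set of at most $V$ items of depth at most $\delta n$, determined by the $r_i$. Fix an interval $A_0\subset[0,0.1]$, integers $j\ge1$ and $m\ge24$, and $\rho>0$. Put $t=jm$.

Given disjoint pools $U^+,U^-\subset W$, with signs $+$ and $-$, define $A_1,\dots,A_j$ as follows. Let $I_l$ be the leftmost interval $[i/10,(i+1)/10]$ containing a largest part of $A_{l-1}$. A fixed *rule*, depending only on $I_l$, names a pool. With this pool, run a stage from $A_{l-1}\cap I_l$; its result is $A_l$. Each $A_l$ is covered by eleven intervals of the grid. So a completed process accepts at most $t$ items and gives
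$$|A_j|\ge\min\bigl(\rho,\,(m/24)^j|A_0|\bigr).\tag{3}$$
Each point of $A_j$ is a point of $A_0$ plus a signed sum of $j$ accepted items, one from each stage.

LEMMA 2. *There is an absolute constant $C_2$ with the following property. Let $s$ be an integer with $s\ge C_2(\rho V+t\ln(e+V/t))$. Except with probability $e^{-s}$, the process is completed for every choice of pools in which each pool named by the rule has at least $s$ items.*

PROOF. Otherwise some run reveals $s$ items. Record these items, their signs, and which $t'\le t$ of them were accepted. The run is reproduced if the pools are reduced to the recorded items. So a given record occurs with probability at most $(4\rho)^{s-t'}$. Since $s\ge2t$, the total probability is at most
$$\sum_{t'\le t}\binom V{t'}\binom V{s-t'}2^s(4\rho)^{s-t'}\le(e+eV/t)^t\,2^s\,(8e\rho V/s)^{s/2}\le e^{-s}.\qquad∎$$

**3.** Say that $x$ is *$(\lambda,L,\varepsilon)$-flat* if at most $\varepsilon L$ misplaced items have depth greater than $L$. We first show that there are then far fewer at a somewhat greater depth.

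LEMMA 3. *The following is very likely. Let $\lambda\in\Lambda$ and $KN\le L\le\delta n/100$, and let $x\in B^k$ be $(\lambda,L,\varepsilon_0)$-flat. For each $R=uN\ge100L$, the misplaced items deeper than $R$ have total depth at most*
$$C\bigl(N^2u^{-1}\ln u+N^2b^{-1/2}+kL\bigr).$$
*In particular, at most $CN$ misplaced items are deeper than $100L$.*

PROOF. Put $j=\max(1,\lfloor k/4\rfloor)$ and $h=k-j$. Then $j\ge k/7$ and $h\ge2j$. For $L'\ge L$ write $L'=C_1vN$. We have
$$(C_1h/L')^{h-1}\le(vb)^{1-h},\qquad L'/n\ge vb^{1-k}.\tag{4}$$
Also $N\sqrt b=O(\sqrt n)$, so all helpers and shells used below have depth at most $\delta n$.

*Moderate depths.* Let $L'=\lfloor R/100\rfloor$, so that $v\asymp u$, and suppose that $v^2<b$. Let $W$ be the shell of items with depth in $(R,2R]$. Take $V=6R$ and
$$A_0=[0,L'/n],\qquad m=\lceil24b/v^2\rceil,\qquad\rho=(vb)^{1-h}.$$
By (4) and $h\ge2j$, the right side of (3) equals $\rho$. We have $t\asymp N/v^2$ and $\rho V\le CN/b\le CN/v^2$. Moreover, $\ln n=Nb^{-1}\ln b\le CNv^{-2}\ln v$. Thus Lemma 2 applies with $s=\lceil CNv^{-2}\ln v\rceil\ge10\ln n$, for the two rules that always name the same pool.

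Suppose that $x$ misplaces $2s$ items of $W$. Then $s$ of them have the same sign. So there is a set $F$ of at most $t$ misplaced items of $W$, all of one sign, such that
$$A(F)=A_0+\{y(T_1):T_1\subset F,\ |T_1|=j\}$$
has measure at least $\rho$. This set lies in $[-j,j+\frac12]$. The number of choices of $F$ and its sign is at most $\exp(CNv^{-2}\ln v)\le e^{\varepsilon_0L'}$.

Lemma 1 now gives $T_1\subset F$ and a set $T_2$ of $h$ well-placed $L'$-helpers with $-L'/n\le y(T_1\cup T_2)\le0$. The gain of $T_1\cup T_2$ is at least $jR-2hL'\ge2L'$. By (1) this set is improving, a contradiction. Hence the misplaced items of the shell have total depth at most $4Rs\le CN^2u^{-1}\ln u$.

*Large depths.* Let $L^*=\max(L,\lceil C_1N\sqrt b\rceil)$. For $L'=L^*$ we have $v^h\ge b^j$. By (4), Lemma 1 applies to the polynomially many intervals $[iL^*/n,(i+1)L^*/n]$ contained in $[-j,j+\frac12]$.

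Let $T_1$ consist of at most $j$ misplaced items. The interval $y(T_1)+[0,2L^*/n]$ contains one of these intervals. So $T_1$ can be extended by $h$ well-placed $L^*$-helpers to a set $T$ with $-2L^*/n\le y(T)\le0$. As $T$ is not improving, (1) gives $g(T_1)<2hL^*+4L^*\le4kL^*$. Consequently fewer than $j$ misplaced items are deeper than $28L^*$, and their total depth is less than $4kL^*$.

Sum the first estimate over the shells $(2^iR,2^{i+1}R]$ to which it applies. All remaining items deeper than $R$ are deeper than $100L^*$, so the second estimate covers them. The last assertion follows on dividing by $R=100L$. ∎

The second step reduces the depth by tilting the line, at the cost of more exceptions.

LEMMA 4. *For every $0<\varepsilon\le10^{-3}$ there is $0<\eta\le\varepsilon$ such that the following is very likely, provided $\delta$ is small and $K$ is large in terms of $\varepsilon$. If $\lambda\in\Lambda$ and $KN\le L\le\delta n/100$, then every $(\lambda,L,\eta)$-flat vector in $B^k$ is $(\lambda+i/n,\lceil0.99L\rceil,\varepsilon)$-flat for some integer $i$ with $|i|\le0.08L$.*

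PROOF. Let $W$ consist of the items of depth at most $1.1L$. Lemma 2 applies with $V=4L$ and
$$j=k-1,\quad m=\lceil24b\rceil,\quad A_0=[0,L/4n],\quad\rho=\varepsilon/100C_2,\quad s=\lceil\varepsilon L/10\rceil,$$
because $t\le25N$ and $K$ is large. The right side of (3) equals $\rho$. Put $\eta=\min(\varepsilon/10,\rho/400)$ and take $\delta\le\rho/16$.

Divide the misplaced items with depth in $(0.9L,L]$ into four classes, according as $y_i$ lies in $[-1,-\frac14)$, $[-\frac14,0)$, $(0,\frac14]$ or $(\frac14,1]$. Call a class *heavy* if it has at least $s$ items. We shall exclude two cases.

(a) *A positive and a negative class are both heavy.* Use them as pools, naming $U^+$ if $I_l\subset(-\infty,0]$ and $U^-$ otherwise. Then $A_j\subset[-1,1]$, and each sum of $j$ items has gain at least $1.8L$.

(b) *One of the two middle classes is heavy.* Suppose that it is $(0,\frac14]$, and take it as $U^+$; the other case is symmetric. Let $U^-$ consist of the well-placed items with $r_i\in(L,1.1L]$ and $a_i\ge0.9$. There are at least $L/200-\eta L\ge s$ of them. Name $U^+$ if $\sup I_l\le0.7$, and $U^-$ otherwise. A positive stage raises $\sup I_l$ by at most $0.3$, and a negative stage ends inside $[-0.3,0.1]$. Thus $A_j\subset[-1,1]$, and each negative stage is immediately preceded by three positive ones. Each sum therefore has gain at least $\min(1.8L,\,2.7L-1.1L)=1.6L$.

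For a signed set $F\subset W$ put
$$A(F)=[-1,1]\cap\bigl(A_0+\{y(T):T\subset F,\ |T|=k-1,\ g(T)\ge1.6L\}\bigr).$$
In both cases $|A(F)|\ge\rho$ for some $F$ of size at most $t$, signed according to $x$.

Now fix any signed $F$ of size at most $t$, condition on its weights, and suppose that $|A(F)|\ge\rho$. Say half of $A(F)$ is positive; otherwise use the other side of the line. At least $L/25$ items outside $F$ have $r_i\in(L,1.1L]$. Each has $a_i\in A(F)$ with probability at least $\rho/2-4\delta\ge\rho/4$. So at least $\rho L/200$ of them do, except with probability $e^{-\rho L/800}$. There are at most $e^{\rho L/1600}$ signed sets $F$ when $K$ is large, so we may assume this for all of them.

One of these $\rho L/200$ items is well placed, and for it $y_i=-a_i$. Adding it to a suitable $T\subset F$ gives $k$ items with gain at least $L/2$ and weight change in $[-L/4n,0]$. By (1), this contradicts $x\in B^k$.

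Thus at most one class is heavy, and it is an outer one. Suppose that no class other than $(\frac14,1]$ is heavy. Increase $\lambda$ by $\tau/n$, where $\tau=\lfloor0.08L\rfloor$. Each gain $g_i$ becomes $g_i-\tau y_i$. This is at most $0.99L$ for the items of that class, and for all items with $g_i\le0.9L$. At most $3s+\eta L\le0.99\varepsilon L$ items remain. For the other outer class, decrease $\lambda$ instead. ∎

LEMMA 5. *There are absolute constants $\delta$ and $C$ for which the following is very likely. Suppose that $x\in B^k$ and that, for the slope $1$, every misplaced item has $|c_i-a_i|\le\delta/200$. Then there is $\lambda\in\Lambda$ such that, for all $u\ge C$, the misplaced items deeper than $uN$ have total depth at most*
$$CN^2(u^{-1}\ln u+b^{-1/2}).\tag{5}$$
*Moreover, $\Phi_\lambda(x)\le CN^2$, and at most $CN$ items are misplaced.*

PROOF. We may assume $\varepsilon_0\le10^{-3}$. Let $\varepsilon_{i+1}$ be the number $\eta$ given by Lemma 4 for $\varepsilon_i$, and put $\eta_*=\varepsilon_{600}$. Choose $\delta$ and $K$ to suit these applications of Lemma 4, and let $K'$ be a much larger constant.

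Suppose that $x$ is $(\lambda,L,\eta_*)$-flat with $L\ge K'N$. Apply Lemma 4 six hundred times. Then $x$ is $(\lambda',L',\varepsilon_0)$-flat, where $KN\le L'\le L/200$ and $|\lambda'-\lambda|\le9L/n$. By Lemma 3, at most $CN$ misplaced items are deeper than $\lfloor L/2\rfloor$. So $x$ is $(\lambda',\lfloor L/2\rfloor,\eta_*)$-flat.

Start with $\lambda=1$ and $L=\lfloor\delta n/100\rfloor$, and repeat this until $L<K'N$. The slope moves by at most $18\delta/100$ in all, so it stays in $\Lambda$. A last application of Lemma 3 gives (5), since $kN=N^2/b$. The remaining assertions follow because only $O(N)$ items have depth $O(N)$. ∎

**4.** We now verify the hypothesis of Lemma 5. For a vector $x$, let $a^*$ be the largest weight of a selected item and $c^*$ the largest profit of an unselected item. The maximum of an empty set is taken to be 0.

LEMMA 6. *For every $\delta'>0$ there is $\eta>0$ with the following property. Suppose that the items lie in $[0,1]\times[0,H]$, $H\ge1$, and meet every axis-parallel square of side $\eta$ in this rectangle. If $x\in B^3$ and $a^*,c^*\in[1-\eta,1]$, then every item misplaced for the slope $1$ has $|c_i-a_i|\le\delta'$.*

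PROOF. Take a sequence of counterexamples with $\eta\to0$, and put $f_\eta(a)=\max\{c_i:x_i=0,\ a_i\le a\}$. Unselected items have $c_i\le f_\eta(a_i)$. Since $x\in B^2$, selected items have $c_i\ge f_\eta(a_i)$. Pass to a subsequence along which $H\to H_*\in[1,\infty]$ and $f_\eta$ converges pointwise to a nondecreasing $f:[0,1]\to[0,1]$.

Let $a$ be a continuity point of $f$, and let $(a,c)$ be interior to the limiting rectangle. Small neighborhoods of $(a,c)$ eventually contain many items. These are all unselected if $c<f(a)$, and all selected if $c>f(a)$.

We claim that, for continuity points $a,a',a+a'$ in $(0,1)$,
$$f(a+a')=\min(H_*,f(a)+f(a')).$$
Suppose that the left side is smaller. Then $f(a),f(a')>0$, by monotonicity. Take two unselected items near $(a,f(a))$ and $(a',f(a'))$, and a selected item slightly above and to the right of $(a+a',f(a+a'))$. These three items form an improving set. If the left side is larger, then $f(a),f(a')<H_*$. Take two selected items near the first two points, and an unselected item slightly below and to the left of the third. These also form an improving set. This proves the claim.

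The right-continuous version of $f$ satisfies the same equation whenever $a,a'>0$ and $a+a'<1$. Being monotone, it equals $\min(H_*,\kappa a)$ on $(0,1)$ for some $\kappa\in[0,\infty]$.

If $\kappa<1$, two selected items of weight slightly above $1/2$ can be exchanged for the unselected item of profit $c^*$. If $\kappa>1$, then $H_*=1$, because $f\le1$. In that case the selected item of weight $a^*$ can be exchanged for two unselected items of weight slightly below $1/2$. Both exchanges are improving for a suitable choice of the items. So $\kappa=1$. By monotonicity $f_\eta(a)\to a$ uniformly, a contradiction. ∎

PROOF OF THE UPPER BOUND IN THEOREM 1. Return to the unit square. Whp every axis-parallel rectangle of area at least $Cn^{-1}\ln n$ contains an item. The rectangle $(a^*,1]\times(c^*,1]$ contains none. So $\max(a^*,c^*)=1-o(1)$, uniformly in $x$. The involution $(a,c,x)\mapsto(c,a,1-x)$ preserves the distribution and the improving sets, and it exchanges $a^*$ and $c^*$. We may therefore count only the vectors with $a^*=1-o(1)$.

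The vectors with $c^*\le Kn^{-1}\ln n$ are determined by their values on a fixed set of items, whp of size $O(\ln n)$. There are $n^{O(1)}$ of them.

For any other vector, take $\eta$ from Lemma 6 with $\delta'=\delta/200$. Choose $H=(1-\eta)^{-i}$, $i\ge0$, so that $1-\eta<Hc^*\le1$. Multiplying the profits by $H$ gives a scaled problem with parameter $n'=n/H\ge K\ln n$. A square of side $\eta$ in it has original area $\eta^2n'/n$, so Lemma 6 applies.

Apply Lemma 5 with $n'$ and $k'=\min(k,\lfloor\ln n'\rfloor)$. The corresponding value $N'$ is at most $CN$. The values of $n'$ form a geometric progression, so the failure probabilities add up to $O(1/\ln n)$. Thus each remaining $x\in B^k$ has $\Phi_\lambda(x)\le CN^2$ for one of $O(n\ln n)$ pairs $(H,\lambda)$. By (2) and Markov's inequality, whp there are at most $e^{CN}$ such vectors. ∎

PROOF OF THE UPPER BOUND IN THEOREM 3. Let $z(w)$ be the value of the linear relaxation. By duality, for every feasible $x$,
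$$z(w)-c\cdot x=\min_{\mu\ge0}\Bigl(\mu(w-a\cdot x)+\sum_i\bigl(\sigma_i(c_i-\mu a_i)\bigr)_+\Bigr).\tag{6}$$

A $k$-optimal vector $x$ belongs to $B^k$. Whp $\sum a_i=n/2+o(n)$, so some item is unselected and $w-a\cdot x<1$. Hence at least $\alpha n/2$ items are selected, and at least as many are unselected. It follows that whp $a^*,c^*\ge\alpha/3$. The preceding reduction therefore applies with $H\le3/\alpha$, possibly after the involution. It gives $\mu=O_\alpha(1)$ for which the sum in (6) is $O_\alpha(N^2/n)$.

In the scaled problem, $x$ misplaces at most $CN'$ items. Apply Lemma 1 with $h=k'$, $L=\lceil KN'\rceil$ and the two intervals $\pm[\xi,2\xi]$, where $\xi=8hL/n'$. The resulting sets have $|g(T)|\le n'\xi/4$. So one of them increases both weight and profit by $O(\xi)$, and the other decreases both by $O(\xi)$.

In the original problem, one of these two exchanges increases the profit and adds weight $O_\alpha(kN/n)$. It must be infeasible, so $w-a\cdot x=O_\alpha(kN/n)$. Now (6) gives
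$$z(w)-c\cdot x\le C_\alpha N^2/n.\qquad∎\tag{7}$$

**5.** We turn to the upper bound in Theorem 2. Here $k\to\infty$ and $b\to\infty$, so $\ln n=o(N)$. Put
$$\psi(r)=\ln\bigl(e^{-\beta e^r}+e^{-\beta e^{-r}}\bigr)=-\beta e^{-|r|}+\ln\bigl(1+e^{-2\beta\sinh|r|}\bigr).$$
The definition of $\beta$ says that $\int_{\mathbb R}\psi=0$.

In the reduction of §4, the scaled problems with $n'<\sqrt n$ have $N'=o(N)$. They contribute $e^{o(N)}$ vectors. The others have $k'=k=o(\ln n')$ and $N'\le N$. So it suffices to work in one such scaled problem, with its parameter again called $n$, and with one $\lambda\in\Lambda$. We show, with failure probability $O(n^{-10})$, that at most $\exp((\beta/e+O(\varepsilon))N)$ vectors of $B^k$ satisfy the conclusions of Lemma 5 for this $\lambda$. Here $\varepsilon>0$ is small and fixed.

Choose a large constant $u$, and then a much larger constant $Q$. Put $\omega=\varepsilon/Q$. The *core* $W$ consists of the items of depth at most $uN$. By (5) and (2), there are at most $e^{\varepsilon N}$ possibilities for $x$ outside the core. It remains to count the restrictions of $x$ to $W$.

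For $\tau=(\tau_1,\tau_2)$ in the half-disc $\tau_1\ge0$, $|\tau|\le Q$, define
$$\ell_i=\tau_1r_i/N+\tau_2a_i,\qquad S_x(\tau)=\sum_{i\in W}e^{\sigma_i\ell_i}.$$
Let $M(x)$ be the minimum of $e^{-\omega\tau_1}S_x(\tau)$ on the half-disc, and fix a point where it is attained.

LEMMA 7. *Except with probability $O(n^{-10})$, every vector under consideration whose minimum point has $|\tau|<Q$ satisfies $M(x)\le e^{\varepsilon-1}N$.*

PROOF. Constants in this proof may depend on $\varepsilon,u,Q$. Let $L=\lceil K_1N\rceil$, where $K_1\ge u$ is large enough for Lemma 1 to allow $2^{|W|}$ sets and all the misplaced items of $x$. Put $\theta=\omega/10K_1$, $h=\lfloor\theta k\rfloor$ and $\kappa=k-h$. Note that $N=n^{o(1)}$ and $C^k=n^{o(1)}$. Also, for every $l$,
$$\binom{|W|}l\le b^le^{3uk}=b^ln^{o(1)}.$$

A *relation* of length $l\le2k$ is a signed set of $l$ core items whose weights have signed sum in $[-N/n,N/n]$. Reveal the weights in order of index. Given the earlier weights, the expected number of relations of length $l$ ending with item $i$ is at most $b^ln^{-1+o(1)}$. Call $i$ *bad* if, for some $l$, the actual number exceeds $b^ln^{-1+\theta/4}$. This has conditional probability at most $n^{-\theta/5}$. So, except with probability $n^{-10}$, there are only $O(1)$ bad items. The other items span at most $b^ln^{-1+\theta/4+o(1)}$ relations of length $l$.

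Suppose that $M=M(x)>e^{\varepsilon-1}N$. At the minimum point define a probability distribution on $W$ by
$$\pi_i=M^{-1}\exp\bigl(\tau_1(g_i/N-\omega)+\tau_2y_i\bigr)\le C/N.$$
By minimality, $\sum\pi_iy_i=0$ and $\sum\pi_i(g_i/N-\omega)\ge0$. The latter is an equality if $\tau_1>0$.

Draw $\kappa$ items independently from $\pi$. They are distinct and not bad with probability at least $(1-Ck/N)^k=e^{-o(k)}$. Put $\zeta=\min(\theta/4,\omega/4,\varepsilon/10Q)$. By Hoeffding's inequality, the sums of $y_i$ and of $g_i/N$ over the sample are within $\zeta k$ of their means, except with probability $e^{-k/C}$. So all these conditions hold together with probability $e^{-o(k)}$. The set $T$ drawn then satisfies
$$|T|=\kappa,\qquad|y(T)|\le\zeta k,\qquad g(T)\ge\omega kN/2.\tag{8}$$
Each such sequence of draws has probability at most $M^{-\kappa}e^{2Q\zeta k}$. Since $\kappa!\le(k/e)^\kappa e^{o(k)}$, the number of sets obtained in this way is at least
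$$(eM/k)^\kappa e^{-\varepsilon k/5-o(k)}\ge2b^\kappa.$$

If two of these sets have $|y(T)-y(T')|\le N/n$, their symmetric difference carries a relation, of length $2p$ say. Choosing the relation and then $T\cap T'$, we see that the number of such pairs is at most
$$\sum_{p\le\kappa}b^{2p}\,b^{\kappa-p}\,n^{-1+\theta/4+o(1)}\le b^\kappa n^{-3\theta/4+o(1)}.$$
Thus at least $b^\kappa$ of the sets have sums more than $N/n$ apart.

Let $A$ be the union of the intervals $y(T)+[0,N/n]$ over all $T\subset W$ satisfying (8). Then
$$|A|\ge b^\kappa N/n\ge b^{1-h}\ge(C_1h/L)^{h-1},$$
and $A\subset[-\frac{h+1}2,\frac{h+1}2]$. The set $A$ depends only on the core and its signs. By Lemma 1, some $T$ satisfying (8) can be extended by $h$ well-placed $L$-helpers to a set with weight change in $[-N/n,0]$. Its gain is at least $\omega kN/2-2hL\ge\omega kN/4\ge2N$. By (1) it is improving, a contradiction. ∎

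Place mass $1/N$ at each point $(r_i/N,a_i)$, $i\in W$. Since $N/\ln n\to\infty$, Chernoff's inequality shows that this measure is within $o(1)$ of Lebesgue measure on $[-u,u]\times[0,\min(1,H/\lambda)]$, in the bounded Lipschitz metric, except with probability $O(n^{-10})$. We use this in both of the following cases.

First suppose that the minimum point has $|\tau|=Q$. Then $S_x(\tau)\le e^\varepsilon|W|\le4uN$. At most $CuN/\sqrt Q$ core items have $|\ell_i|\le\sqrt Q$, and at most $4uNe^{-\sqrt Q}$ have $\sigma_i\ell_i>\sqrt Q$. For all other core items, $\sigma_i$ is opposite in sign to $\ell_i$. As $\tau$ varies, the signs of the $\ell_i$ form only $O(|W|)$ patterns. For large $Q$, this case contributes at most $e^{\varepsilon N}$ restrictions.

Otherwise Lemma 7 applies. Moving $\tau$ to a nearby point of a fixed finite subset of the half-disc, we obtain
$$S_x(\tau)\le e^{3\varepsilon-1}N\le N.\tag{9}$$
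Only $CN$ items are misplaced, with $C$ absolute. So there is an absolute constant $C'$ such that each side of the line has at least $3N$ well-placed items with $d_i\le C'N$ and $a_i\ge1/2$. On one of the two sides, each of them contributes at least $\exp(-C'\tau_1+|\tau_2|/2)$ to (9). Hence $\tau_1\ge1/C'$ and $|\tau_2|\le2C'\tau_1$.

Since $\int\psi=0$ and $\psi(r)\ge-\beta e^{-|r|}$, it follows that, for $0\le a\le1$ and large $u$,
$$\int_{-u}^u\psi(\tau_1r+\tau_2a)\,dr\le2\beta C'e^{2-u/C'}\le\varepsilon.$$
Thus $\sum_W\psi(\ell_i)\le2\varepsilon N$. For a given $\tau$, the number of restrictions satisfying (9) is at most
$$\exp(\beta e^{3\varepsilon-1}N)\sum_{\sigma\in\{\pm1\}^W}e^{-\beta S_x(\tau)}=\exp\Bigl(\beta e^{3\varepsilon-1}N+\sum_{i\in W}\psi(\ell_i)\Bigr)\le e^{(\beta/e+O(\varepsilon))N}.$$
This proves the upper bound in Theorem 2. ∎

**6.** For the lower bounds we work in the unit square, with a fixed slope $\lambda\in[\frac12,1]$. An improving set must satisfy $-2g(T)/n\le y(T)\le0$. In particular, it contains a misplaced item. Condition on the $r_i$ and fix the signs. If the depths in $T$ are $o(n)$, its weights have densities at most 2. So, for any $D>0$,
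$$P(T\text{ is improving})\le4g(T)_+/n\le(4D/n)\,e^{g(T)/D}.\tag{10}$$
We shall also use the inequality $\sum_{l\le k}M^l/l!\le(eM/k)^k$, valid for $M\ge k$.

LEMMA 8. *Let $b\ge17$ and $D=N/100$. Whp there are a slope $\lambda\in[\frac12,1]$ and a set of $\lceil D\rceil$ items such that every vector misplacing only items of this set belongs to $B^k$.*

PROOF. Fix $\lambda$. Call a set of at most $k$ items *dangerous* if it is improving for some vector whose misplaced items all have depth at most $D$. Such a set contains only items of depth at most $kD=o(n)$. We have
$$E\sum_i\bigl(e^{d_i/D}\mathbf 1_{d_i\le D}+e^{-d_i/D}\bigr)\le6D.$$
By (10) and the independence of the items, the expected number of dangerous sets is at most $(4D/n)(6eD/k)^k\le4D\,6^{-k}$. The expected number of items in them is at most $4kD\,6^{-k}\le D/18$.

Whp at least $3D/2$ items have depth at most $D$. So, with probability at least $2/3$, at least $D$ of them belong to no dangerous set. These items have the required property.

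This event depends only on the items in the strip $d_i\le kD$, whose area is $O(kN/n)=O(n^{-2/3})$. Take $q$ distinct fixed slopes. On the union of their strips, the sample is within $o(1)$ of a Poisson process in total variation. The expected number of items in two different strips is $O(k^2N^2/n)=o(1)$. So the $q$ events are asymptotically independent, and all fail with probability at most $3^{-q}+o(1)$. Since $q$ is arbitrary, the lemma follows. ∎

PROOF OF THE LOWER BOUND IN THEOREM 1. If $b\ge17$, Lemma 8 gives $|B^k|\ge2^{N/100}$. If $b<17$, then $N\le17\ln n$, and $B^k$ contains the $n+1$ greedy vectors. ∎

PROOF OF THE LOWER BOUND IN THEOREM 3. Here $\ln n=o(D)$. Each of the at least $2^D$ vectors given by Lemma 8 is $k$-optimal for the capacity $w=a\cdot x$. By the uniform law of large numbers, whp $w=(\frac12-\frac\lambda3)n+o(n)$. This lies in the required range.

By (6), $z(w)-c\cdot x=\min_\mu\Phi_\mu(x)/n$, and the minimum is attained at one of the ratios $c_j/a_j$. Condition on item $j$ and apply (2) to the other items. This shows that the expected number of vectors with $\min_\mu\Phi_\mu(x)\le(D/10)^2$ is at most $2ne^{0.3D}=o(2^D)$. So whp one of our vectors has $z(w)-c\cdot x>D^2/100n$.

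On the other hand, apply (7) with $\lfloor\ln n\rfloor$ in place of $k$, and with $\alpha=1/7$, to an optimal vector. It shows that $z(w)$ exceeds the optimum by $O(n^{-1}\ln^2n)=o(D^2/n)$. ∎

**7.** It remains to prove the lower bound in Theorem 2. We choose a random vector that has few improving sets, and then repair it. Take $\lambda=1$ and fix a small $\varepsilon>0$. For a constant $u$, put
$$\varphi(r)=e^{-\beta e^r-\psi(r)}\quad(0\le r\le u),\qquad\varphi(r)=0\quad(r>u),$$
$$f=\varphi e^r+(1-\varphi)e^{-r},\qquad\mathcal H=-\varphi\ln\varphi-(1-\varphi)\ln(1-\varphi).$$
On $[0,u]$ we have $\mathcal H=\psi+\beta f$. Since $\int_0^\infty\psi=0$, we can choose $u$ so that $\int_0^\infty\mathcal H\ge(\beta-\varepsilon)\int_0^\infty f$. Define $D$ by $2D\int_0^\infty f=e^{-2\varepsilon-1}N$. By Chebyshev's inequality, whp
$$\sum_if(d_i/D)\le e^{-\varepsilon-1}N,\qquad\sum_i\mathcal H(d_i/D)\ge(\beta/e-O(\varepsilon))N.\tag{11}$$
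Whp there are also $O(N)$ items of depth at most $uD$. The set $W$ of items of depth at most $kuD$ whp satisfies $N\le|W|\le CkN$. Condition on $r_i$ with these properties.

Form $x$ by misplacing each item independently, with probability $\varphi(d_i/D)$. To *correct* an item is to make it well placed. Every set of at most $k$ items that is improving for $x$, before or after some corrections, lies in $W$.

LEMMA 9. *Whp, over the weights and $x$, correcting $o(N)$ items turns $x$ into a vector of $B^k$.*

PROOF. Fix $\theta>0$ with $(e/\theta)^\theta\le e^{\varepsilon/4}$. Call a set of at most $k$ items *critical* if it is improving for $x$ after at most $\theta k$ of its items are corrected. Corrections only decrease gains. By (10) and (11), the expected number of critical sets is therefore at most
$$e^{\varepsilon k/4}\,(4D/n)\,(e^{-\varepsilon}b)^k\le Ne^{-\varepsilon k/2}.$$
Put $z=\lceil Ne^{-\varepsilon k/4}\rceil$. Whp there are fewer than $z/2$ critical sets. If $z=1$, this means that $x\in B^k$. So assume $2\le z\le2Ne^{-\varepsilon k/4}$.

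As long as the current vector has an improving set of size at most $k$, correct all misplaced items of one such set. Suppose that this continues for $z$ steps, with sets $T_1,\dots,T_z$. Each $T_i$ contains an item that lies in no earlier set, namely a misplaced one. If $T_i$ shares at most $\theta k$ items with the earlier sets, it is critical. Hence the union of the $T_i$ has at most
$$v=\lfloor(1-\theta/2)kz\rfloor$$
items. Each $T_i$, with its signs at the time of use, satisfies $|y(T_i)|\le2kuD/n$.

We bound the probability that such a configuration exists. A set of $v$ items has at most $(2ez)^k$ signed subsets of size at most $k$. Consider a fixed collection of $z$ of them that can be ordered so that each contains a new item. Revealing the weights in that order shows that all $z$ inequalities hold with probability at most $(Ck^2b^{1-k})^z$. Put $q=z/b\le2ke^{-\varepsilon k/4}$. The required probability is at most
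$$\Bigl(\frac{e|W|}v\Bigr)^v\Bigl(\frac{e(2ez)^k}z\,Ck^2b^{1-k}\Bigr)^z\le\Bigl[\Bigl(\frac{Ck}q\Bigr)^{(1-\theta/2)k}C^kq^{k-1}\Bigr]^z\le\bigl[(Ck)^kq^{\theta k/2-1}\bigr]^z.$$
This tends to zero, since $k\to\infty$. So whp the process stops after at most $kz=o(N)$ corrections. ∎

By Chebyshev's inequality, whp the chosen vector $x$ has probability $\exp(-\sum_i\mathcal H(d_i/D)+o(N))$. Combine this with (11), Lemma 9 and Fubini's theorem. For all instances outside a set of probability $o(1)$, at least $\exp((\beta/e-O(\varepsilon))N)$ vectors can be turned into members of $B^k$ by $o(N)$ corrections. All corrections are made among the $O(N)$ items of depth at most $uD$. So each member of $B^k$ arises from at most $e^{o(N)}$ of these vectors. Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎
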